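\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\def\sL{\mathscr{L}}
\def\sM{\mathscr{M}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\d{\delta}
\def\e{\varepsilon}
\def\k{\kappa}
\def\be{\mathbf{e}}
\def\pe{\partial_{\mathbf{e}}}
\def\dn{^{\downarrow}}
\def\sq{\operatorname{sq}}
\def\cq{\operatorname{cq}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\qed{\hfill\rule{.25cm}{.25cm}\medskip}

\begin{document}

\title{\textbf{The Two-Sided Equilibrium Limit Order Book: Uniqueness, and a Closed-Form Limit for Balanced Order Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

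\begin{abstract}
We study a two-sided Limit Order Book (LOB) in which patient buyers and sellers pay waiting costs, and prices obey the competitive Markov equilibrium conditions of Ro\c{s}u. We prove that the equilibrium prices exist and are unique. The two order flows may be any independent, integrable, integer-valued compound Poisson processes that both contain market orders.

We then take equal waiting costs and balanced flows (mean zero, equal variance, bounded order sizes). The high frequency limit is a free boundary problem for two Poisson equations. We solve it in closed form through the conformal map $\int_0^\zeta(1-t^4)^{-3/4}dt$, and prove that the equilibrium prices converge uniformly to this solution, with a rate. The depth of the book converges to an obliquely reflected Brownian motion, and its stationary law converges to an explicit density. In the limit market we solve explicitly the execution problem of an unanticipated buyer who uses market and limit orders, pays the same waiting cost, and has no deadline.
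\end{abstract}

\noindent{\bf Keywords:} Limit order book, competitive equilibrium, comparison principle, free boundary, conformal mapping, optimal execution.

\noindent{\it 2020 AMS Mathematics subject classification:} 91G15, 91B51; 35R35, 60J60, 93E20.

\section{Introduction}

In an order driven market the cost of a trade is read off the limit order book (LOB). The book is itself produced by traders who weigh a better price against the cost of waiting for it, yet most work on optimal execution takes it as given. Ma, Wang and Zhang \cite{MWZ} proposed to derive it from a competitive equilibrium. In their model all sellers in the book share one expected utility $U$, a function of the depth, and the best price, the shape and the liquidity cost all follow from $U$. This program leaves three things open. The function $U$ is an input, whose monotonicity and convexity are assumed and whose modeling the authors single out as a challenge. The book has no buy side. And the optimal strategy is conditional on a classical solution of the Hamilton--Jacobi--Bellman equation.

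The equilibrium idea is due to Ro\c{s}u \cite{Rosu}; see also the waiting cost model of \cite{FKK}. With sellers only, the utility solves a linear difference equation. With patient traders on both sides the problem is nonlinear. A patient seller may now trade with a patient buyer, and such a ``crossing'' changes the prospects of everyone left in the book. The two utilities and the states where crossings occur must be found together. Ro\c{s}u established the existence of a two-sided equilibrium, identified a free boundary problem as its high frequency limit, and studied that problem numerically. We know of no uniqueness theorem for the two-sided system, no formula for the free boundary, and no error estimate for the limit.

Later work has taken other routes. Ma and Noh \cite{MN} obtain the best ask of a one-sided book as the value of a mean-field control problem. Lachapelle et al.\ \cite{LLLL} study a game between two queues with a prescribed relation between depth and price. Gayduk and Nadtochiy \cite{GN} construct a two-sided equilibrium between two consecutive trades. Books shaped by adverse selection form a separate subject; see \cite{CL} and its references.

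Our first goal is to show that the two-sided equilibrium conditions determine the prices. We prove existence and uniqueness for arbitrary positive waiting costs and for independent, integrable compound Poisson flows on $\Z$ with market orders on both sides (Theorem \ref{thm-unique}). As in \cite{MWZ}, equilibrium is understood in reduced form, through the common utility of the traders on each side. Uniqueness refers to this class. The proof is a comparison principle in which an extremum is passed back and forth between the sellers' and the buyers' equations.

Our second goal is to compute the equilibrium. Suppose that the waiting costs both equal $r$, and that the flows have mean zero, bounded jumps and a common variance rate $\sigma^2$. Let $\sq$ be the inverse of $\zeta\mapsto\int_0^\zeta(1-t^4)^{-3/4}dt$, $|\zeta|\le1$. Its domain is a four-pointed star with tips $\pm\k,\pm i\k$. Let $x$ and $y$ be the depths of the sell and buy sides, each share counting for $\d$, where $\d$ is proportional to $\sqrt r/\sigma$. We show that, as $\d\to0$, the point $z=x+iy$ lives in the first quadrant of this star, and the normalized utilities of sellers and buyers, expressed as prices, converge to
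\begin{equation}\label{UV}
U=H+\tfrac12x(x-\k)-\Re\Psi(z),\qquad V=\tfrac12y(\k-y)-\Im\Psi(z),
\end{equation}
where
\begin{equation}\label{Psi}
\Psi(z):=\frac1{\sqrt2}\int_0^z(z-w)\sq(w)\,dw,\qquad H:=\Psi(\k).
\end{equation}
The error is $O(\d)$, uniformly over all states (Theorems \ref{thm-fbp} and \ref{thm-rate}). The free boundary is an edge of the star, and it meets each axis at the angle $\pi/8$. The stationary law of the depths converges to a density proportional to $\Re(1-\sq^4z)^{1/4}$ (Theorem \ref{thm-stat}). These limits do not depend on the laws of the order sizes. If $A-B$ is the width of the price band, each side asymptotically holds at most about $1.62\,\sigma\sqrt{(A-B)/r}$ shares, and a quarter of that on average.

Finally we return to optimal execution, now in the limit market. The investor is not anticipated by the other traders, may use market and limit orders, and pays the common waiting cost in place of facing a deadline. Her value function is an explicit classical solution of the variational inequality, and her inaction region is connected (Theorem \ref{thm-exec}).

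Several of our tools are classical: doubling of variables \cite{CIL}, the Schwarz function and hodograph method \cite{Davis}, nondegeneracy in the obstacle problem \cite{Caf}, the contraction argument of Harrison and Reiman \cite{HR}, and the use of conformal maps for stationary densities \cite{HLS}. The function $\sq$ is a known generalized sine; see, e.g., \cite{Rob}.

The model is set up in \S2, and \S3 proves existence and uniqueness. In \S4 we solve the free boundary problem. We prove convergence of the prices in \S5, and of the dynamics in \S6. The execution problem is treated in \S7.

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, $\bar\R_+=[0,\infty)$, $\be=(1,1)$, $\pe=\partial_x+\partial_y$, and $a^\pm=\max(\pm a,0)$. Prices are measured relative to the fundamental value of the stock. The model has the following elements.

\medskip\noindent{\bf 1. The Book.} There is unlimited outside supply at a price $A$ and unlimited outside demand at a price $B<A$. Patient traders have one share each to trade, and may post and revise limit orders in $[B,A]$ at no cost. While waiting, a seller pays $r_1$ and a buyer pays $r_2$ per unit of time. The state is $z=(m,n)\in\N^2$, the numbers of patient sellers and buyers.

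\medskip\noindent{\bf 2. The Order Flow.} The two sides are driven by independent compound Poisson processes $Y^1,Y^2$ with L\'evy measures $\nu_1,\nu_2$ on $\Z\setminus\{0\}$. A jump $j>0$ of $Y^1$ is the arrival of $j$ patient sellers. A jump $j<0$ is a market order to buy $|j|$ shares, any excess over $m$ being filled at $A$. The process $Y^2$ acts in the same way on the buy side. The generator is
\[
\sL\varphi(z):=\sum_j\nu_1(j)\big[\varphi((m+j)^+,n)-\varphi(z)\big]+\sum_j\nu_2(j)\big[\varphi(m,(n+j)^+)-\varphi(z)\big].
\]
Our standing assumption is:
\begin{description}
\item[(H1)] For $i=1,2$ we have $r_i>0$, $\sum_j|j|\nu_i(j)<\infty$, and $\nu_i(j)>0$ for some $j<0$.
\end{description}

\noindent{\bf 3. Crossings.} A patient seller may trade with a patient buyer. If the opposite side is empty, a patient trader may trade with the outside. We call either event a {\it crossing}. It moves the state to $z\dn:=((m-1)^+,(n-1)^+)$, and we put
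\[
\sM\varphi(z):=\varphi(z\dn)-\varphi(z).
\]
Crossings occur at an endogenous rate $q(z)/(1-q(z))\in[0,\infty]$, where $q(z)\in[0,1]$.

\medskip\noindent{\bf 4. The Equilibrium.} Competition gives all sellers the same expected price net of waiting costs, $f(z)$, and all buyers the same expected price plus waiting costs, $g(z)$. One computes $f$ by following the seller of lowest priority, who quotes $A$ and pays $r_1$ until his side is exhausted. A seller can always accept the buyers' reservation price, so $f\ge g$. A crossing needs the consent of both parties, so it requires $f=g$.

\begin{defn}\label{def-eq}
An equilibrium is a triple of functions $f,g:\N^2\to[B,A]$ and $q:\N^2\to[0,1]$ such that
\begin{align}
&f(0,n)=A,\qquad g(m,0)=B;\label{E1}\\
&\begin{cases}(1-q)(\sL f-r_1)+q\,\sM f=0&\text{for }m\ge1,\\ (1-q)(\sL g+r_2)+q\,\sM g=0&\text{for }n\ge1;\end{cases}\label{E2}\\
&f\ge g,\qquad q\,(f-g)=0.\label{E3}
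\end{align}
We call $(f,g)$ the equilibrium prices.
\end{defn}

\begin{rem}\label{rem-sym}{\rm
(i) For unit orders this is the recursive system of \cite{Rosu}. His regular, partial and fleeting states correspond to $q=0$, $0<q<1$ and $q=1$. We assume nothing about the shape of these sets. We take the system as the definition of equilibrium, and make no claim about other equilibria of the underlying game, such as collusive or non-Markov ones.

(ii) Quotes follow from indifference, as in \cite{Rosu}. In a regular state the $i$-th lowest ask, if a market order can reach it, is the mean of $f((m+j)^+,n)$ under $\nu_1(\,\cdot\mid j\le-i)$. For this reason we refer to the limits of $f$ and $g$ below as the ask and the bid.

(iii) The system has a {\it buy--sell symmetry}. If $(f,g,q)$ is an equilibrium, then the functions $A+B-g(n,m)$, $A+B-f(n,m)$, $q(n,m)$ form an equilibrium for the data with the indices $1$ and $2$ exchanged.\qed}
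\end{rem}

\section{Equilibrium Prices}

In this section we assume only (H1). Note that $q(0,0)=0$ in any equilibrium. Also, by \eqref{E1} and \eqref{E2}, $q(z)=1$ implies $f(z)=f(z\dn)$ and $g(z)=g(z\dn)$. We begin with existence.

\begin{prop}\label{prop-exist}
Assume (H1). Then an equilibrium exists.
\end{prop}

{\it Proof.} Let $S_N:=\{m+n\le N\}$. Given $q\in[0,1]^{S_N}$, set $q=1$ off $S_N$, and identify each $z\notin S_N$ with the first point of $z\dn,(z\dn)\dn,\dots$ that lies in $S_N$. The conditions on $f$ in \eqref{E1}--\eqref{E2} become a Dirichlet problem for the finite Markov chain with generator $(1-q)\sL+q\sM$. From any state with $m\ge1$ this chain can jump to a state with smaller $m$. So the linear system is nonsingular, its solution $f^q$ is continuous in $q$, and $f^q\le A$. In the same way we obtain $g^q\ge B$.

By Brouwer's theorem the map $q\mapsto(q-f^q+g^q)^+\wedge1$ has a fixed point in $[0,1]^{S_N}$. For this $q$ we have, on $S_N$, that $q=0$ where $f^q>g^q$ and $q=1$ where $f^q<g^q$. If $f^q<g^q$ at $z$, the same then holds at $z\dn$, and by iteration at the origin. This contradicts $A>B$. Hence $B\le g^q\le f^q\le A$, conditions \eqref{E1}--\eqref{E2} hold on $\N^2$, and \eqref{E3} holds on $S_N$. Let $N\to\infty$ along a pointwise convergent subsequence. By dominated convergence the limit is an equilibrium.\qed

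\begin{lem}\label{lem-finite}
Assume (H1). In every equilibrium the set $\{q<1\}$ is finite. In particular $f$ and $g$ take finitely many values.
\end{lem}

{\it Proof.} Choose $c>0$ with $2c\sum_{i,j}|j|\nu_i(j)<r_1\wedge r_2$. For $0<\eta<c$ put
\[
\varphi:=\big(A-B-c(m-n)\big)^++\eta(m+n),\qquad\text{so that }\sL\varphi<r_1.
\]
If $f-B-\varphi$ is positive somewhere, it has a positive maximum. At a maximum point $m\ge1$ and $\sL f\le\sL\varphi<r_1$. If $n=0$, then $f>B=g$, so $q=0$. If $n\ge1$, then $\sM f\le\sM\varphi=-2\eta$. Both cases contradict \eqref{E2}. Letting $\eta\to0$, we get $f=g=B$ for $m-n\ge(A-B)/c$. By symmetry $f=g=A$ for $n-m\ge(A-B)/c$.

Now replace $m-n$ by $m\wedge n$ in $\varphi$. At a positive maximum of $f-g-\varphi$ we would have $m,n\ge1$, $q=0$, and $r_1+r_2=\sL(f-g)\le\sL\varphi<r_1$. So $f=g$ for $m\wedge n\ge(A-B)/c$.

Thus $f-g$ has finite support. As $|z|\to\infty$ we have $\sL(f-g)\to0$, and eventually $\sM(f-g)=0$. Subtracting the equations in \eqref{E2} gives $q=1$ for large $|z|$ with $m,n\ge1$. On the axis $n=0$ we have $\sL f\to0$ and eventually $\sM f=0$, so again $q=1$. The other axis is symmetric.\qed

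The key step compares two equilibria at two different states. Introduce the cones
\[
\mathcal C_1:=\{d\in\Z^2: d_1\ge0,\ d_1\ge d_2\},\qquad \mathcal C_2:=\{d\in\Z^2: d_2\le0,\ d_1\ge d_2\}.
\]

\begin{prop}\label{prop-comp}
Assume (H1), and let $(f,g,q)$ and $(f',g',q')$ be equilibria. Then $f(z)\le f'(z')$ whenever $z-z'\in\mathcal C_1$, and $g(z)\le g'(z')$ whenever $z-z'\in\mathcal C_2$.
\end{prop}

{\it Proof.} Let $M$ be the largest of the numbers $f(z)-f'(z')$, $z-z'\in\mathcal C_1$, and $g(z)-g'(z')$, $z-z'\in\mathcal C_2$. It exists by Lemma \ref{lem-finite}. Suppose $M>0$. Call a pair $(z,z')$ {\it $f$-extremal} if it attains $M$ in the first family, and {\it $g$-extremal} if it does so in the second. Among all pairs of either kind, fix one with least $m+n+m'+n'$, and write $d=z-z'$. We claim:
\begin{equation}\label{claim}
\text{if this pair is $f$-extremal, then it is $g$-extremal and }q(z)>q'(z').
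\end{equation}
Apply the buy--sell symmetry and exchange the two equilibria. This replaces $d$ by $(-d_2,-d_1)$, and so exchanges the cones. Hence \eqref{claim} also shows that if the pair is $g$-extremal, then it is $f$-extremal and $q'(z')>q(z)$. The two statements together are contradictory, so it remains to prove \eqref{claim}.

Let the pair be $f$-extremal. Then $f(z)>B$ and $f'(z')<A$, so $m\ge m'\ge1$. Apply the same jump of the order flow to $z$ and $z'$. A jump of $Y^1$ either leaves $d$ unchanged or makes $f'$ equal to $A$. A jump of $Y^2$ replaces $d_2$ by a number between $0$ and $d_2$, which keeps $d$ in $\mathcal C_1$. In all cases the new difference of prices is at most $M$. For a negative jump of $Y^1$ it is less than $M$, by minimality. Also $z-(z')\dn$ equals $d+(1,1)$ or $d+(1,0)$ and lies in $\mathcal C_1$, so minimality gives $f(z)-f'((z')\dn)<M$. We have shown
\[
\sL f(z)<\sL f'(z'),\qquad \sM f'(z')>0.
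\]
By \eqref{E2} the second inequality forces $q'(z')<1$. With $s':=q'(z')/(1-q'(z'))$ we obtain
\begin{equation}\label{strict}
\sL f(z)-r_1<-s'\,\sM f'(z')\le0.
\end{equation}
Now \eqref{E2} at $z$ gives $q(z)>0$ and $\sM f(z)\ge0$. Therefore $g(z)=f(z)>B$, so $n\ge1$ and $z\dn=z-\be$.

If $d_1\ge1$, then $z\dn-z'\in\mathcal C_1$, and minimality would give $\sM f(z)<0$. Hence $d_1=0$, and so $d\in\mathcal C_2$. Since $g(z)-g'(z')\ge f(z)-f'(z')=M$, the pair is $g$-extremal.

Finally, $z\dn-(z')\dn$ equals $d$ or $d-(0,1)$ and lies in $\mathcal C_1$. Thus $\sM f(z)\le\sM f'(z')$. If $q(z)\le q'(z')$, then $s:=q(z)/(1-q(z))\le s'$, and \eqref{strict} yields
\[
0=\sL f(z)-r_1+s\,\sM f(z)<(s-s')\,\sM f'(z')\le0,
\]
which is impossible. This proves \eqref{claim}.\qed

\begin{thm}\label{thm-unique}
Assume (H1). The equilibrium prices $(f,g)$ exist and are unique. Both are non-increasing in $m$ and non-decreasing in $n$. Moreover $f(z+\be)\le f(z)$ and $g(z+\be)\ge g(z)$.
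\end{thm}

{\it Proof.} Existence is Proposition \ref{prop-exist}. For uniqueness take $z=z'$ in Proposition \ref{prop-comp}, and then exchange the equilibria. For monotonicity compare an equilibrium with itself: both cones contain $(1,0)$ and $(0,-1)$, while $\be\in\mathcal C_1$ and $-\be\in\mathcal C_2$.\qed

\begin{rem}{\rm
Given the prices, \eqref{E2}--\eqref{E3} determine $q(z)$, except at states where $f=g$ and \eqref{E2} holds for every value of $q(z)$. Everything below is valid for any choice at such states.\qed}
\end{rem}

\section{The Free Boundary Problem}

From now on we consider a balanced market.
\begin{description}
\item[(H2)] $r_1=r_2=r>0$. The measures $\nu_1,\nu_2$ are supported in $[-J,J]$, and satisfy $\sum_jj\,\nu_i(j)=0$ and $\sum_jj^2\nu_i(j)=\sigma^2>0$ for $i=1,2$.
\end{description}
This implies (H1). The two measures need not be equal or symmetric. We let $r\to0$ with the other data fixed, which is the same as letting the arrival rates grow with $r$ fixed. With $H>0$ the constant in \eqref{Psi}, put
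\begin{equation}\label{delta}
\d:=\Big(\frac{2rH}{\sigma^2(A-B)}\Big)^{1/2}.
\end{equation}
We choose the origin and unit of price so that $B=0$ and $A=H$, and then the unit of time so that $r=1$. States are written $z=(x,y)=\d(m,n)$. The jump $\d j$ in coordinate $i$ now has rate $\d^{-2}\bar\nu_i(j)$, where $\bar\nu_i:=2\nu_i/\sigma^2$. Formally $\sL\to\Delta$ and $\d^{-1}\sM\to-\pe$, which leads to the problem posed in \cite{Rosu}. One seeks a region $\Omega$, bounded by the axes and a curve $\gamma$, and functions $U,V$ such that
\begin{equation}\label{FBP}
\left\{\begin{array}{ll}
\Delta U=1,\quad \Delta V=-1&\text{in }\Omega,\\
U=H,\quad V_x=0&\text{on }\{x=0\},\\
V=0,\quad U_y=0&\text{on }\{y=0\},\\
U=V,\quad \pe U=\pe V=0&\text{on }\gamma.
\end{array}\right.
\end{equation}

We first construct the region. Identify $(x,y)$ with $x+iy$, use principal branches, and set
\[
F(\zeta):=\int_0^\zeta\frac{dt}{(1-t^4)^{3/4}}\quad(|\zeta|\le1),\qquad \k:=F(1)=\frac{\Gamma(1/4)^2}{4\sqrt\pi}=1.854\ldots
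\]
Let $\gamma:=\{F(e^{i\theta}):0\le\theta\le\pi/2\}$.

\begin{lem}\label{lem-geo}
$F$ maps the unit disc conformally onto a Jordan domain $D$, and is a homeomorphism of the closures. There is an even Lipschitz function $b:\R\to(1,\k]$, equal to $\k$ off $(-\k,\k)$, such that with
\[
\tau(x,y):=\tfrac12\big(b(x-y)-x-y\big)
\]
we have $\gamma=\bar\R_+^2\cap\{\tau=0\}$ and $D=\{\tau(|x|,|y|)>0\}$. At the point $F(e^{i\theta})$, $0<\theta<\pi/2$, we have $b'(x-y)=\tan(\frac\pi8-\frac\theta2)$.
\end{lem}

{\it Proof.} $F$ is continuous on the closed disc, and it commutes with conjugation and with multiplication by $i$. For $0<\theta<\pi/2$,
\begin{equation}\label{tangent}
1-e^{4i\theta}=2\sin(2\theta)\,e^{i(2\theta-\pi/2)},\qquad \frac d{d\theta}F(e^{i\theta})=(2\sin2\theta)^{-3/4}e^{i(7\pi/8-\theta/2)}.
\end{equation}
So $\gamma$ runs from $\k$ to $i\k$ with $x$ strictly decreasing and $y$ strictly increasing. Its four rotations form a Jordan curve, and the first assertion follows from the argument principle.

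Along $\gamma$ we may write $x+y=b(x-y)$, and \eqref{tangent} gives the formula for $b'$. Hence $b$ is convex on $[-\k,\k]$, with $b(\pm\k)=\k$ and $|b'|\le\tan\frac\pi8=\sqrt2-1$. It is even by the symmetry of $\gamma$. It follows that $1<(2-\sqrt2)\k\le b\le\k$. Extend $b$ by the constant $\k$. Since $x+y\ge|x-y|$ on the quadrant, the descriptions of $\gamma$ and $D$ follow.\qed

Put $\Omega:=D\cap\bar\R_+^2$. We record that $\bar\Omega\subset[0,\k]^2$ and
\begin{equation}\label{tau}
\pe\tau=-1,\qquad -\tau_x,\ -\tau_y\in\big[1-\tfrac1{\sqrt2},\tfrac1{\sqrt2}\big],\qquad x+y+2\tau>1.
\end{equation}
Let $\sq:=F^{-1}$ and $\cq:=(1-\sq^4)^{1/4}$ on $\bar D$. Then $\sq'=\cq^3$ and $\cq'=-\sq^3$, and $\sq$ maps $\bar\Omega$ onto the closed first quarter of the disc. Define $\Psi$ and $H$ by \eqref{Psi}; numerically $H\approx0.65$. The formulas \eqref{UV} define functions on $\bar D$ with bounded derivatives up to order three. We define $U,V$ by these formulas on $\bar\Omega$, and set
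\begin{equation}\label{outside}
U=V=P(x-y)\ \text{ on }\bar\R_+^2\setminus\bar\Omega,\qquad P(d):=\frac12\int_d^\infty(\k-b(t))\,dt.
\end{equation}

\begin{thm}\label{thm-fbp}
The functions $U,V$ have Lipschitz gradients on $\bar\R_+^2$, and $(\Omega,U,V)$ solves \eqref{FBP}. The conditions on the axes hold on the whole half-axes. Moreover, on $\bar\R_+^2$:

(i) $V(x,y)=H-U(y,x)$, \ $V_x=-U_y\le0$, \ and \ $0\le V\le U\le H$;

(ii) $-\pe U$ and $\pe V$ lie in $[\tau^+,3\tau^+]$, \ and \ $(\tau^+)^2\le U-V\le2(\tau^+)^2$;

(iii) there is a Lipschitz function $\alpha\ge0$ such that $U_{xx}\le1-\alpha$ and $U_{yy}\le\alpha$ off $\gamma$ and the lines $x-y=\pm\k$.
\end{thm}

{\it Proof.} Let $\Phi:=\Psi'$, so that $\Phi'=\sq/\sqrt2$. On $\bar D$ the formulas \eqref{UV} give $\Delta U=1$, $\Delta V=-1$, and
\begin{equation}\label{grad}
U_x=x-\tfrac\k2-\Re\Phi,\qquad U_y=-V_x=\Im\Phi,\qquad V_y=\tfrac\k2-y-\Re\Phi.
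\end{equation}
We have $\Psi(\bar z)=\overline{\Psi(z)}$, $\Psi(iz)=-i\Psi(z)$ and $\Phi(iz)=-\Phi(z)$. These give the conditions on the axes and the identity $V(x,y)=H-U(y,x)$ in $\bar\Omega$.

Along $\gamma$, \eqref{tangent} shows that $d\bar z=e^{i(\pi/4+\theta)}dz$, while $d\Phi=e^{i\theta}dz/\sqrt2$. Hence $\Phi-\frac{1-i}2\bar z$ is constant on $\gamma$. Since $\Phi(\k)$ is real and $\Phi(i\k)=-\Phi(\k)$, the constant is $i\k/2$. That is,
\[
\Re\Phi=\tfrac12(x-y),\qquad \Im\Phi=\tfrac12(\k-x-y)\qquad\text{on }\gamma.
\]
By \eqref{grad}, the functions $U$, $V$ and $P(x-y)$ have the same gradient $\frac12(x+y-\k)(1,-1)$ on $\gamma$. All three vanish at $(\k,0)$, so they agree on $\gamma$. This proves \eqref{FBP} and the stated regularity. It also gives $P(-\k)=U(0,\k)=H$. So $P=0$ on $[\k,\infty)$, $P=H$ on $(-\infty,-\k]$, and $P(-d)=H-P(d)$. The axis conditions and the identities in (i) therefore extend outside $\Omega$.

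Write $\Phi'=\alpha+i\beta$ on $\bar\Omega$. Then $\alpha,\beta\ge0$, $\alpha^2+\beta^2\le\frac12$, and
\[
U_{xx}=1-\alpha,\qquad U_{yy}=\alpha,\qquad \pe^2U=1+2\beta,\qquad \pe^2V=-1-2\alpha.
\]
For $z\in\Omega$ the point $z+\tau(z)\be$ lies on $\gamma$. Integrating back from it, and using $\alpha+\beta\le1$, we get (ii). Next, $U_y\ge0$ because $U_y(x,0)=0$, $\alpha\ge0$ and $P'\le0$. Hence $V_y=\pe V+U_y\ge0$ and $V\ge0$. By symmetry $U\le H$, which completes (i).

For (iii), extend $\alpha$ outside $\Omega$ by its value at the point of $\gamma$ with the same $x-y$, or at the nearer endpoint of $\gamma$ if $|x-y|>\k$. The extension is Lipschitz. Outside $\bar\Omega$,
\[
U_{xx}=U_{yy}=\tfrac12b'\le\tfrac12(\sqrt2-1)<1-\tfrac1{\sqrt2}\le1-\alpha.
\]
Finally, $b'>0$ only for $\theta<\pi/4$, and there $\alpha=\cos\theta/\sqrt2>\frac12$. So $\frac12b'\le\alpha$ as well.\qed

By (i) there is a function $G\in C^2(\bar\R_+^2)$ with $\nabla G=(H-U,V)$. From \eqref{outside} and \eqref{grad},
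\begin{equation}\label{G}
\Delta G=\k-x-y+2\tau^-,\qquad \pe G=H-(U-V).
\end{equation}

\begin{rem}{\rm
(i) In $\Omega$ we have $U_x<0$ and $U_{xx}\ge1-1/\sqrt2$. So the monotonicity and convexity in the depth that are postulated in \cite{MWZ} hold on the state region. A buyer who splits her order pays $U(x-u,y)$ for the $u$-th unit. The density of shares that she meets is $1/|U_x|$, which is explicit by \eqref{grad}.

(ii) Since $U_x-V_x=\pe U$, we have $U_x<V_x\le0$ in $\Omega$. A market purchase thus moves both quotes up, and the ask by more. This is the comovement effect of \cite{Rosu}, now verified at every state of $\Omega$.\qed}
\end{rem}

\section{The High Frequency Limit}

We now show that the equilibrium converges to the solution just found. In this section and the next, $(f,g,q)$ is an equilibrium in the units of \S4. The letters $C,c$ denote positive constants that depend only on $\bar\nu_1,\bar\nu_2$ and $J$.

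Let $\Delta_\d$ be the operator $\sL$ without the truncation at zero. By the {\it cross} at $z$ we mean the horizontal and vertical segments of half-length $J\d$ centered at $z$. By (H2) and Taylor's formula there are probability densities $k_1,k_2$ on $[-J,J]$ such that
\begin{equation}\label{taylor}
\Delta_\d\varphi(z)=\int\varphi_{xx}(x+\d t,y)k_1(t)\,dt+\int\varphi_{yy}(x,y+\d t)k_2(t)\,dt
\end{equation}
whenever $\varphi$ is $C^{1,1}$ on the two segments. We shall use the following lemma twice.

\begin{lem}\label{lem-barrier}
Let $\bar f,\bar g\ge0$ be functions on $\d\N^2$ with the following properties.

(a) Wherever $f>\bar f$, we have $x>0$ and $\sL\bar f<1$. If also $y>0$ and $\bar f\le\bar g$, then $\sM\bar f\le0$.

(b) Wherever $g>\bar g$ and $\bar g<\bar f$, we have $\sL\bar g<-1$ and $\sM\bar g\le0$.

\noindent Then $f\le\bar f$ and $g\le\bar g$.
\end{lem}

{\it Proof.} Let $\Theta:=(f-\bar f)\vee(g-\bar g)$, and consider a state with $\Theta>0$. There are two cases.

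If $g-\bar g>f-\bar f$, then $\bar g<\bar f$ and $g>\bar g\ge0$. So $y>0$ and (b) applies.

Otherwise $\Theta=f-\bar f$ and (a) applies. If in addition $q>0$, then $g=f>0$. This gives $y>0$ and $\bar f\le\bar g$, hence $\sM\bar f\le0$.

In both cases $q(z)=1$ implies $\Theta(z\dn)\ge\Theta(z)$. So if $\Theta$ is positive somewhere, Lemma \ref{lem-finite} shows that it attains its maximum at a state with $q<1$. At that state the first case gives $\sL g<-1$ and $\sM g\le0$, and the second gives $\sL f<1$ and $q\sM f\le0$. Both contradict \eqref{E2}.\qed

\begin{thm}\label{thm-rate}
Assume (H2). There is a constant $C_0$ such that, for all small $\d$,
\[
|f-U|+|g-V|\le C_0\,\d\qquad\text{on }\d\N^2.
\]
\end{thm}

{\it Proof.} By the buy--sell symmetry and Theorem \ref{thm-fbp}(i), it suffices to bound $f-U$ and $g-V$ from above.

{\it Step 1: correctors.} Let $z_0=(\frac1{10},\frac1{10})$, and let $\phi$ be a smooth function, radial about $z_0$, that equals $-1/|z-z_0|$ for $|z-z_0|\ge\frac1{20}$. In that region $\Delta\phi=-|z-z_0|^{-3}$. Let $\chi:=t^4$ with $t:=(\frac14-x-y^2)^+$. On the quadrant $\Delta\chi\ge10t^2$, and $\chi=0$ if $x+y\ge\frac12$. Also $t>0$ on the disc $|z-z_0|\le\frac1{20}$, and $\chi_y(x,0)=0$.

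Put $\phi_1:=\phi-C_1\chi+C_2$ and $\phi_2(x,y):=\phi_1(y,x)$, with $C_1$ and then $C_2$ large. On $[-1,\infty)^2$ these functions are bounded together with three derivatives, and $\phi_i\ge1$. Moreover,
\begin{equation}\label{corr}
\begin{gathered}
\Delta\phi_1<0\ \text{ on }\bar\R_+^2,\qquad \partial_y\phi_1<0\ \text{ on }\bar\R_+\times[-c,0],\\
\phi_1=\phi_2\ \text{ and }\ \pe\phi_1>0\ \text{ on }\bar\R_+^2\cap\{x+y\ge\tfrac12\}.
\end{gathered}
\end{equation}
By compactness the strict inequalities hold with a margin $c$ where $x,y\le2$.

{\it Step 2: barriers.} We choose a large constant $N$, and then take $\d$ small. The constants $C,c$ do not depend on $N$. Set
\[
\bar f:=U+N\d\phi_1,\qquad \bar g:=\big(V+N\d\phi_2+2J^2\d^2\big){\bf 1}_{\{y>0\}}.
\]
Where $x+y\le\frac12$ we have $\tau\ge\frac14$, and hence $\bar g<\bar f$. Elsewhere $\phi_1=\phi_2$. So Theorem \ref{thm-fbp}(ii) gives, for $y>0$,
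\begin{equation}\label{switch}
\bar f\le\bar g\ \Longrightarrow\ \tau\le2J\d,\qquad\qquad \bar g<\bar f\ \Longrightarrow\ \tau>J\d.
\end{equation}

{\it Step 3: condition (a).} Suppose $f>\bar f$ at $z$. Then $U<H-N\d$, so $x>J\d$ if $N$ is large. Extend $U$ to $y<0$ by $U(x,0)$. This extension is $C^{1,1}$, since $U_y(x,0)=0$, and $\sL U=\Delta_\d U$ at $z$. By \eqref{taylor} and Theorem \ref{thm-fbp}(iii), $\sL U\le1+C\d$. If $z\notin[0,2]^2$, the cross misses $\bar\Omega$, and then $\sL U\le\sqrt2-1$. The sign of $\partial_y\phi_1$ in \eqref{corr} gives $\sL\phi_1\le\Delta_\d\phi_1\le\Delta\phi_1+C\d$. Therefore
\[
\sL\bar f\le1+C\d-cN\d\ \text{ on }[0,2]^2,\qquad \sL\bar f\le\sqrt2-1+CN\d^2\ \text{ elsewhere},
\]
and $\sL\bar f<1$ in both cases.

Suppose also that $y>0$ and $\bar f\le\bar g$. Then $z\dn=z-\d\be$. By \eqref{switch} and Theorem \ref{thm-fbp}(ii), $\sM U\le C\d^2$, and $\sM U=0$ off $[0,2]^2$. The segment from $z\dn$ to $z$ lies in $\{x+y\ge\frac12\}$. So $\sM\phi_1\le0$, and $\sM\phi_1\le-c\d$ on $[0,2]^2$. Hence $\sM\bar f\le0$.

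{\it Step 4: condition (b).} Suppose $g>\bar g$ and $\bar g<\bar f$ at $z$. Then $y>0$ and $\tau>J\d$, so the cross at $z$ lies in $D$. Let $\tilde g:=V+N\d\phi_2+2J^2\d^2$ on $D$, with $V$ given by \eqref{UV}. On the part of the cross with $y\le0$ we have $|V|\le C\d$, so $\tilde g\ge0$. On the part with $x\le0$ we have $|V_x|\le C\d$, so $\tilde g_x\le C\d-cN\d<0$. Thus the value of $\bar g$ after a truncated jump never exceeds the value of $\tilde g$ after the untruncated one. It follows that
\[
\sL\bar g\le\Delta_\d\tilde g\le-1+C\d-cN\d<-1.
\]
On $\Omega$ we have $\pe\tilde g\ge\tau+N\d\,\pe\phi_2\ge0$, by \eqref{corr} if $x+y\ge\frac12$, and because $\tau\ge\frac14$ otherwise. On the axis $x=0$ we also have $\tilde g_y=\pe\tilde g-\tilde g_x\ge0$. Hence $\bar g(z\dn)\le\tilde g(z\dn)\le\tilde g(z)=\bar g(z)$.

Lemma \ref{lem-barrier} now gives $f\le U+CN\d$ and $g\le V+CN\d$.\qed

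Next we locate the crossings. The delicate point is to exclude thin strips of waiting states along the axes, beyond the tips of $\Omega$.

\begin{thm}\label{thm-region}
Assume (H2). For all small $\d$, we have $q=0$ where $\tau\ge C\sqrt\d$, and $q=1$ where $\tau\le-C\sqrt\d$.
\end{thm}

{\it Proof.} The first claim follows from $f-g\ge(\tau^+)^2-C_0\d$. For the second, let $\e\in(0,\frac1{12}]$ be a small constant and $R:=2(C_0\d/\e^3)^{1/2}$. We take $\d$ so small that $J\d\le R/2$.

{\it Step 1: $f=0$ where $x-y\ge\k+R$.} Put $s:=\k+R-x+y$ and $w:=y+J\d$. For $s>R$ let $\bar f=\bar g=H$. For $s\le R$ let
\begin{align*}
\bar f&:=3\e^3(s^+)^2+4\e\big((\e^2s-w-\d)^+\big)^2,\\
\bar g&:=\Big[\e^3(s^+)^2+(\e s^+)^2-\big((\e s-w)^+\big)^2\Big]{\bf 1}_{\{y>0\}}.
\end{align*}
Where $s\le R$ we have $U=0$, so $g\le f\le C_0\d=\e^3R^2/4$. Hence $f\le\bar f$ and $g\le\bar g$ wherever $s\ge R/2$. We need to check (a) and (b) only for $s<R/2$. There $x>\k$, and $s\le R$ on the cross.

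The formula for $\bar f$ is $C^{1,1}$, with second derivatives bounded by $C\e$, and
\[
\bar f_y(x,0)=6\e^3s^+-8\e(1-\e^2)\big(\e^2s-(J+1)\d\big)^+\le6(J+1)\e\d.
\]
So $\bar f(x,0)-\bar f(x,y')\le C\e\d^2$ for $-J\d\le y'\le0$. Thus $\sL\bar f\le C\e$, and we fix $\e$ so that this is less than $1$. For $y>0$ a crossing preserves $s$ and lowers $w$ by $\d$. Hence $\sM\bar f>0$ requires $w<\e^2s$, and in that case $\bar g\le\e^3s^2+2\e sw<\bar f$. This proves (a).

Suppose $y>0$ and $\bar g<\bar f$. Then $s>0$ and
\[
\e^3s^2+\e s\,(w\wedge\e s)\le\bar g<\bar f\le4\e^3s^2.
\]
So $J\d<w<3\e^2s$. It follows that $0\le w\le\e s$ on the cross and at $z\dn$. At these points the bracket in $\bar g$ equals the polynomial $\tilde g:=\e^3s^2+2\e sw-w^2$, which is non-negative there and increases with $w$ for fixed $s$. Therefore $\sM\bar g\le0$ and $\sL\bar g\le\Delta_\d\tilde g=4\e^3+4\e-2<-1$. This proves (b). By Lemma \ref{lem-barrier}, $f\le\bar f=0$ for $s\le0$.

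{\it Step 2: $f(z)=g(z)$ if $x\wedge y\ge2R$ and $\tau(z)\le-2R$.} On the square of half-side $2R$ centered at $z$ we have $\tau\le0$, so $h:=f-g\le C_0\d$. Suppose $h(z)>0$, and maximize $h(z')-\frac14|z'-z|^2$ over the states in this square. At a maximum point $h(z')>0$ and $|z'-z|<R$. So $q(z')=0$, and the cross at $z'$ lies in the square. Then $2=\sL h(z')\le1$, a contradiction.

{\it Step 3.} If $x-y\ge\k+2R$, then $\sL f=\sM f=0$ by Step 1, so $q=1$ by \eqref{E2}. By symmetry $q=1$ if $y-x\ge\k+2R$. If $x\wedge y\ge3R$ and $\tau\le-3R$, then $\sL h=\sM h=0$ by Step 2, so again $q=1$. Any other state either has $\tau>-3R$, or has one coordinate below $3R$ and the other below $\k+5R$. In both cases $\tau>-5R$, by \eqref{tau}.\qed

\section{Dynamics and Stationary Distribution}

The depth of the book is a Markov chain $Z^\d$ on the finite set $\{q<1\}$. It moves by orders and by crossings, and a visit to $\{q=1\}$ is followed at once by crossings until $q<1$. The origin can be reached from every state, so $Z^\d$ has a unique stationary law $p_\d$.

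The limit process solves the following Skorokhod problem. Given a continuous path $w$ with $w_0\in\bar\Omega$, find
\begin{equation}\label{SP}
Z=w+(L^1,L^2)-\xi\be\in\bar\Omega,
\end{equation}
where $L^1,L^2,\xi$ are continuous, non-decreasing, start from $0$, and increase only when $Z$ lies on $\{x=0\}$, $\{y=0\}$ and $\gamma$, respectively.

\begin{prop}\label{prop-SP}
Problem \eqref{SP} has a unique solution, which is non-anticipating. Under (H2), if $Z^\d_0\to z\in\bar\Omega$, then $Z^\d$ converges in law to the solution with $w=z+\sqrt2\,W$, where $W$ is a standard planar Brownian motion.
\end{prop}

{\it Proof.} Since $\tau(z-t\be)=\tau(z)+t$, Skorokhod's lemma turns \eqref{SP} into
\begin{equation}\label{SP2}
L^i_t=\sup_{s\le t}(w^i_s-\xi_s)^-\quad(i=1,2),\qquad \xi_t=\sup_{s\le t}\tau(w_s+L_s)^-.
\end{equation}
By \eqref{tau}, one of the three quantities $x,y,\tau$ exceeds $\frac14$ at $w_0$. Set the corresponding process equal to zero and delete its equation. If this process is $\xi$, what remains is explicit. Otherwise, substituting the remaining $L^i$ into the last equation gives a contraction for $\xi$ in the supremum norm, with constant $1/\sqrt2$. So the reduced system has a unique solution. It is non-anticipating, and it is Lipschitz in $w$ and in additive errors in the equations. In particular the deleted quantity stays above $\frac18$ until the time $t_1$ at which $w$ has moved by a certain fixed distance. On $[0,t_1]$ the reduced and the full problems agree. We restart at $t_1$ and iterate. The restart times do not accumulate, because $w$ is continuous.

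Write $Z^\d=w^\d+L^\d-\xi^\d\be$. Here $w^\d=Z^\d_0+\d(Y^1,Y^2)$, the process $\xi^\d$ is $\d$ times the number of crossings, and $L^\d$ collects the truncations at zero. By Donsker's and Skorokhod's theorems we may assume that $w^\d\to w$ locally uniformly, almost surely. A component of $L^\d$ jumps only when that component of $Z^\d$ ends at $0$. By Theorem \ref{thm-region} and \eqref{tau}, $\tau(Z^\d)\ge-C\sqrt\d$ at all times, $\tau(Z^\d)\le C\sqrt\d$ at the jump times of $\xi^\d$, and the jumps of $Z^\d$ are at most $C\sqrt\d$.

Looking at the last jump time of each process, we see that $(L^\d,\xi^\d)$ satisfies \eqref{SP2} for $w^\d$ with errors at most $C\sqrt\d$. So on bounded subintervals of $[0,t_1]$ we have $Z^\d-Z\to0$ uniformly, before the deleted process of $Z^\d$ first moves. For small $\d$ it cannot move there, since the deleted quantity is at least $\frac18-o(1)$ and the jumps are small. The same argument applies on each later interval.\qed

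\begin{thm}\label{thm-stat}
Assume (H2). As $\d\to0$, the laws $p_\d$ converge weakly to the probability measure $p$ on $\Omega$ with density proportional to $\Re\cq(x+iy)$. Under $p$, each of $x$ and $y$ has mean $\k/4$.
\end{thm}

{\it Proof.} {\it Step 1: the limit equation.} Let $\mu_\d(z)$ be $\d$ times the stationary rate of crossings from $z$, instantaneous ones included. Splitting each transition into its order and its crossings, we obtain
\begin{equation}\label{balance}
\int\sL\varphi\,dp_\d+\int\d^{-1}\sM\varphi\,d\mu_\d=0\qquad\text{for all }\varphi.
\end{equation}
By Theorem \ref{thm-region}, $p_\d$ and $\mu_\d$ are carried by shrinking neighborhoods of $\bar\Omega$ and $\gamma$, respectively.

Let $\mathcal P$ be the real polynomials that are even in $x$ and in $y$. For $\varphi\in\mathcal P$, on bounded sets, $\d^{-1}\sM\varphi=-\pe\varphi+O(\d)$ and $\sL\varphi=O(1)$. If $x\wedge y\ge J\d$, then $\sL\varphi=\Delta\varphi+O(\d)$. The choice $\varphi=x^2+y^2$ in \eqref{balance} shows that the masses of the $\mu_\d$ are bounded.

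Next take $\varphi=\int_0^{y^+}(t\wedge2J\d)\,dt$. By \eqref{taylor}, $\sL\varphi\ge c\,{\bf 1}_{\{y\le J\d\}}$, while $|\d^{-1}\sM\varphi|\le2J\d$. So $p_\d(y\le J\d)\le C\d$, and likewise for $x$. Every limit point $(p,\mu)$ therefore consists of a probability on $\bar\Omega$ and a finite measure on $\gamma$ such that
\begin{equation}\label{BAR}
\int\Delta\varphi\,dp=\int\pe\varphi\,d\mu,\qquad\varphi\in\mathcal P.
\end{equation}

{\it Step 2: uniqueness.} With $\varphi=\Re z^{2k+2}$ we get $\int\Re\big((1+i)z^{2k+1}\big)d\mu=0$ for $k\ge0$. Hence the complex measure $\omega$ on $\partial D$ defined by
\[
\int u\,d\omega:=\int\Big[(1+i)\big(u(z)-u(-z)\big)+(1-i)\big(u(\bar z)-u(-\bar z)\big)\Big]d\mu
\]
annihilates all polynomials in $z$. By Mergelyan's theorem, these are uniformly dense among the functions continuous on $\bar D$ and holomorphic in $D$. So $\int\sq^k\,d\omega=0$ for $k\ge0$. By the F.~and M.~Riesz theorem, a measure on the circle that annihilates all $\zeta^k$, $k\ge0$, has the form $\zeta h(\zeta)\,d\theta$ with $h$ in the Hardy space $\mathcal H^1$. (For both theorems see \cite[Chapters 17 and 20]{Rudin}.) The image of $\omega$ under $\sq$ thus has this form. In particular $\mu$ has no atoms at $\k$ or $i\k$, since $\omega(\{\k\})=2\mu(\{\k\})$ and $\omega(\{i\k\})=2i\mu(\{i\k\})$.

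On the four quarter circles, $\zeta h(\zeta)$ is a non-negative multiple of $1+i$, $-1+i$, $-1-i$ and $1-i$, respectively. By \eqref{tangent} the same is true of $\zeta(1-\zeta^4)^{-1/2}$. So $h(\zeta)(1-\zeta^4)^{1/2}$ is an $\mathcal H^1$ function with real boundary values, and is therefore constant. This determines $\mu$ up to a factor. Since $\Delta\mathcal P=\mathcal P$, and $\mathcal P$ is dense in $C(\bar\Omega)$, \eqref{BAR} determines $p$ up to the same factor. The factor is fixed by $p(\bar\Omega)=1$.

{\it Step 3: the solution.} The function $\rho:=\Re\cq$ is positive and harmonic in $D$. It is $C^1$ on $\bar D$, even in $x$ and in $y$, and symmetric in $(x,y)$. Let $\varphi\in C^2(\bar\Omega)$ have zero normal derivative on the axes. Let ${\bf n}$ be the outer normal of $\gamma$ and ${\bf t}=i{\bf n}$. We use Green's formula, the relation $\partial_{\bf n}\rho=\partial_{\bf t}\Im\cq$, and an integration by parts along $\gamma$, at whose endpoints $\cq=0$. This gives
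\[
\int_\Omega\rho\,\Delta\varphi\,dx\,dy=\int_\gamma\big(\Re\cq\;\partial_{\bf n}\varphi+\Im\cq\;\partial_{\bf t}\varphi\big)ds=\frac1{\sqrt2}\int_\gamma|\cq|\,\pe\varphi\,ds.
\]
For the last equality, note that the integrand is the derivative of $\varphi$ along the complex product of $\cq$ and ${\bf n}$. By \eqref{tangent} this product has argument $(\frac\theta2-\frac\pi8)+(\frac{3\pi}8-\frac\theta2)=\frac\pi4$. Thus $\rho$, once normalized, is the density of the unique solution of \eqref{BAR}.

Finally take $\varphi=xG_x+yG_y-G$. Its normal derivative vanishes on the axes, and $\pe\varphi=0$ on $\gamma$. By \eqref{G}, $\Delta\varphi=\k-2(x+y)$ in $\Omega$. So $x+y$ has mean $\k/2$, and symmetry completes the proof.\qed

\begin{rem}{\rm
By Theorem \ref{thm-rate}, the stationary law of the spread $f-g$ converges to the image of $p$ under $U-V$. By Theorem \ref{thm-region} and \eqref{delta}, the capacity of each side, in the original units, is asymptotic to $\k/\d=\k(2H)^{-1/2}\sigma\sqrt{(A-B)/r}$ shares. The constant $\k(2H)^{-1/2}$ is about $1.62$.\qed}
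\end{rem}

\section{Optimal Execution Problem}

We now place a large investor in the limit market. She must buy $k\ge0$ units, starting from a book $(x,y)\in\bar\Omega$. As in \cite{MWZ}, the other traders react to the depth but do not anticipate her orders. Like them, she pays a waiting cost of $1$ per unfilled unit per unit of time. A market order costs $U$ per unit and lowers the sell depth. A limit order at the bid costs $V$ per unit. It intercepts a sale that would have gone to another buyer, and so raises the buy depth.

A strategy consists of an initial block $a\in[0,k]$, followed by cumulative market purchases $\Pi$ and limit purchases $\Lambda$. These two processes are adapted, continuous, non-decreasing, and start from $0$. The strategy is {\it admissible} if there are adapted processes $L^1,L^2,\xi$, with the properties listed after \eqref{SP}, such that the depths $Z=(Z^1,Z^2)$ and the unfilled amount $K$,
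\begin{align*}
Z^1&=(x-a)^++\sqrt2\,W^1+L^1-\xi-\Pi,\\
Z^2&=y+\sqrt2\,W^2+L^2-\xi+\Lambda,\qquad K=k-a-\Pi-\Lambda,
\end{align*}
satisfy $Z\in\bar\Omega$ and $K\ge0$. The block is priced as a rapid succession of small orders, as in \cite[\S4]{MWZ}. The total cost is
\[
\mathcal J:=\int_0^aU((x-u)^+,y)\,du+\E\int_0^\infty\big[U(Z_t)\,d\Pi_t+V(Z_t)\,d\Lambda_t+K_t\,dt\big].
\]

\begin{thm}\label{thm-exec}
The minimal cost is attained, and equals
\[
v(x,y,k)=\int_0^kV(x,y+u)\,du.
\]
This function is $C^2$ on $\bar\Omega\times\bar\R_+$ and satisfies $\min(v_{xx}+v_{yy}+k,\ U-v_x-v_k)=0$. The following strategy is optimal. Use market orders just enough to bring $(Z^1,Z^2+K)$ into $\bar\Omega$ and keep it there. Use limit orders to absorb the sales that arrive when the buy side is empty.
\end{thm}

{\it Proof.} Write $z=(x,y)$ and $\tilde z=(x,y+k)$. Then $v=G(\tilde z)-G(z)$ is $C^2$ with bounded gradient, and $0\le v\le Hk$. For $z\in\bar\Omega$, the definition of $G$ and \eqref{G} give
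\begin{equation}\label{HJB}
v_{xx}+v_{yy}+k=2\tau^-(\tilde z),\qquad U-v_x-v_k=(U-V)(\tilde z),\qquad V+v_y-v_k=0.
\end{equation}
With Theorem \ref{thm-fbp}(ii) this proves the variational inequality. On the boundary we have $v_x=0$ for $x=0$, and $v_y=V(\tilde z)$ for $y=0$. On $\gamma$ we have $\pe v=0$, since there $\tau(\tilde z)\le\tau(z)=0$.

Fix an admissible strategy and $T>0$. Let $\tilde Z:=(Z^1,Z^2+K)$ and $\tilde z_u:=((x-u)^+,y+k-u)$, and let $\mathcal J_T$ be the cost up to time $T$. We apply the chain rule along the block and It\^o's formula afterwards. By \eqref{HJB} and the boundary identities,
\begin{equation}\label{verif}
\begin{aligned}
\mathcal J_T+\E\,v(Z_T,K_T)={}&v(x,y,k)+\int_0^a(U-V)(\tilde z_u)\,du\\
&+\E\int_0^T\big[2\tau^-(\tilde Z_t)\,dt+(U-V)(\tilde Z_t)\,d\Pi_t+V(\tilde Z_t)\,dL^2_t\big].
\end{aligned}
\end{equation}
All the integrands are non-negative. If $\mathcal J<\infty$, then $\E K_T\to0$, because $K$ is non-increasing. Letting $T\to\infty$ we get $\mathcal J\ge v$.

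We now construct the optimal strategy. Let $a$ be the least $u\ge0$ with $\tilde z_u\in\bar\Omega$. Then $a\le k$, since $\tau$ decreases in each variable. Let $(\tilde Z,\tilde L,\tilde\xi)$ solve \eqref{SP} for $w=\tilde z_a+\sqrt2\,W$. Until the first time $T^*$ at which $K=0$, put
\[
\Pi:=\tilde\xi,\qquad \Lambda_t:=\sup_{s\le t}(y+\sqrt2\,W^2_s)^-,\qquad L^1:=\tilde L^1,\qquad L^2=\xi:=0.
\]
Before $T^*$ we have $\tilde Z^2=Z^2+K+\tilde L^2>0$. So $\tilde L^2=0$ and $\tilde Z=(Z^1,Z^2+K)$, and hence $Z\in\bar\Omega$. After $T^*$ we freeze $\Pi$ and $\Lambda$, and put $Z:=\tilde Z$, $L:=\tilde L$, $\xi:=\tilde\xi-\tilde\xi_{T^*}$. This strategy is admissible, and both integrals on the right of \eqref{verif} vanish. Thus $\mathcal J_T\le v$ for all $T$, and $\mathcal J=v$.\qed

\begin{rem}{\rm
(i) The investor treats her unfilled order as hidden depth on the buy side, and sends market orders when the enlarged book reaches $\gamma$. Her inaction region for market orders is $\{(x,y,k)\in\bar\R_+^3:(x,y+k)\in\Omega\}$. It is star-shaped, hence connected, and the strategy jumps only at time $0$.

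(ii) Theorem \ref{thm-exec} concerns the limit market. We do not prove that the execution problems at positive $\d$ converge to it. It also differs from the problem in \cite{MWZ}, which has a deadline, only market orders and a general $U$; we make no claim about classical solutions there.\qed}
\end{rem}

\begin{thebibliography}{99}

\bibitem{Caf} Caffarelli, L. A. (1998), \emph{The obstacle problem revisited}. J. Fourier Anal. Appl., {\bf 4}, 383--402.

\bibitem{CL} \c{C}etin, U. and Lin, M. (2026), \emph{A limit order market with uncertain informed trading participation}. Preprint, arXiv:2607.04221.

\bibitem{CIL} Crandall, M. G., Ishii, H., and Lions, P.-L. (1992), \emph{User's guide to viscosity solutions of second order partial differential equations}. Bull. Amer. Math. Soc., {\bf 27}, 1--67.

\bibitem{Davis} Davis, P. J. (1974), \emph{The Schwarz Function and its Applications}. Carus Mathematical Monographs, {\bf 17}, Mathematical Association of America.

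\bibitem{FKK} Foucault, T., Kadan, O., and Kandel, E. (2005), \emph{Limit order book as a market for liquidity}. Review of Financial Studies, {\bf 18}, 1171--1217.

\bibitem{GN} Gayduk, R. and Nadtochiy, S. (2016), \emph{Endogenous formation of limit order books: dynamics between trades}. arXiv:1605.09720.

\bibitem{HLS} Harrison, J. M., Landau, H. J., and Shepp, L. A. (1985), \emph{The stationary distribution of reflected Brownian motion in a planar region}. Ann. Probab., {\bf 13}, 744--757.

\bibitem{HR} Harrison, J. M. and Reiman, M. I. (1981), \emph{Reflected Brownian motion on an orthant}. Ann. Probab., {\bf 9}, 302--308.

\bibitem{LLLL} Lachapelle, A., Lasry, J.-M., Lehalle, C.-A., and Lions, P.-L. (2016), \emph{Efficiency of the price formation process in presence of high frequency participants: a mean field game analysis}. Math. Financ. Econ., {\bf 10}, 223--262.

\bibitem{MN} Ma, J. and Noh, E. (2020), \emph{Equilibrium model of limit order books: a mean-field game view}. arXiv:2002.12857.

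\bibitem{MWZ} Ma, J., Wang, X., and Zhang, J. (2015), \emph{Dynamic equilibrium limit order book model and optimal execution problem}. Math. Control Relat. Fields, {\bf 5}, 557--583.

\bibitem{Rob} Robinson, P. L. (2019), \emph{Higher trigonometry: a class of nonlinear systems}. arXiv:1907.05240.

\bibitem{Rosu} Ro\c{s}u, I. (2009), \emph{A dynamic model of the limit order book}. Review of Financial Studies, {\bf 22}, 4601--4641.

\bibitem{Rudin} Rudin, W. (1987), \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill, New York.

\end{thebibliography}
\end{document}
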